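# A Short Proof of the Catalog for Prediction-Preserving Reducibility with Membership Queries on Formal Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hirata, Sakamoto and Arimura gave a catalog of *prediction-preserving reductions with membership queries (pwm-reductions)* for simple CFGs and for finite unions of regular pattern languages. We give a short proof of the whole catalog. For grammars, a parity argument reduces DNF formulas to CFGs with one nonterminal, using two padding productions in place of $n$. For patterns, one elementary count of quotients gives both reductions to DFAs, without transition tables, failure functions or pattern matching machines.

## 1 Introduction

A learner who must classify a new example is *passive* if it sees only random classified examples, and *active* if it may also ask membership queries. Deterministic finite automata (DFAs) are polynomial-time predictable by an active learner [2]. Nondeterministic finite automata (NFAs) and finite unions of DFAs are not, under the *cryptographic assumptions* that inverting RSA, recognizing quadratic residues and factoring Blum integers are intractable [3].

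Such results pass between classes through the prediction-preserving reductions of Pitt and Warmuth [10], or, for active learners, the *pwm-reductions* $\trianglelefteq_{\rm pwm}$ of Angluin and Kharitonov [3]. Hirata, Sakamoto and Arimura [6] (see also [5]) applied these to restricted context-free grammars (CFGs) and to unions of regular pattern languages. Their main result is the catalog in Fig. 1, which comprises Theorems 2–8 of [6].

| Reduction | Proved here in |
|---|---|
| $\mathcal L_{\rm NFA}\cong_{\rm pwm}\mathcal L_{\text{right-linear}},\ \mathcal L_{\text{left-linear}}$ | Theorem 2 |
| $\mathcal L_{\rm NFA}\trianglelefteq_{\rm pwm}\mathcal L_{\rm linear},\ \mathcal L_{k\text{-bounded-CFG}}$ $(k\ge1)$ | Theorem 2 |
| $\mathcal L_{\rm DNF}\trianglelefteq_{\rm pwm}\mathcal L_{\rm sqCFG},\ \mathcal L_{\rm psqCFG},\ \mathcal L_{k\text{-CFG}}$ $(k\ge1)$ | Theorem 3 |
| $\mathcal L_{\cup\rm DFA}\trianglelefteq_{\rm pwm}\mathcal L_{\rm paren}$ | Theorem 4 |
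| $\mathcal L_{\cup_m\rm RP}$ $(m\ge0)$, $\mathcal L_{\cup\rm subP}\trianglelefteq_{\rm pwm}\mathcal L_{\rm DFA}$ | Theorem 5 |
| $\mathcal L_{\rm DNF}\trianglelefteq_{\rm pwm}\mathcal L_{\cup\rm RP}$ | Theorem 6 |

**Fig. 1.** The catalog of [6]

We prove every entry. The simplification lies in the two parts of the catalog that need the most work.

The first is the reduction to one nonterminal. For formulas in $n$ variables, [6] adds $n$ padding productions and shows by induction that they generate all long strings. We use two padding productions and read off the language from the parity of lengths.

The second is the pair of reductions to DFAs. In [6] they use an explicit automaton for each pattern, a product automaton, and a modification of the Aho–Corasick machine [1]. We derive both from Lemma 2, whose proof only compares prefixes of one string.

The ideas behind Lemma 2 have precedents. Remembering a longest partial match is the principle of [1, 8], and matching the blocks of a pattern greedily is standard (see, e.g., [9]). Brzozowski, Jirásková and Li [4] bound automata by counting quotients. They show that $KN$ has at most $p+q-1$ quotients if $K$ has $p$ and $N=\Sigma^*N$ has $q$. Together with [1], this also yields a linear bound like ours. Our contribution is a direct argument that needs neither result.

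The remaining constructions are not new. Theorem 2 uses textbook conversions [7]. The encoding of terms as strings, the sequential grammar, the bracketing in Theorem 4 and the patterns in Theorem 6 come from [6]. We verify them all through one criterion, Lemma 1.

As in [6], Fig. 1 has the following consequences for polynomial-time prediction with membership queries.

1. Linear, right-linear, left-linear, $k$-bounded and parenthesis grammars are unpredictable under the cryptographic assumptions.
2. A predictor for any of $\mathcal L_{\rm sqCFG}$, $\mathcal L_{\rm psqCFG}$, $\mathcal L_{k\text{-CFG}}$ and $\mathcal L_{\cup\rm RP}$ yields one for DNF formulas.
3. $\mathcal L_{\cup_m\rm RP}$ and $\mathcal L_{\cup\rm subP}$ are predictable.

## 2 Preliminaries

Fix a finite alphabet $\Sigma$, and write $\varepsilon$ for the empty string. A CFG $G$ generates the language $L(G)$. Below, $T,U$ are nonterminals and $v,w\in\Sigma^*$. A CFG is

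- *linear* if all productions have the form $T\to wUv$ or $T\to w$. It is *right-linear* if they have the form $T\to wU$ or $T\to w$, and *left-linear* if they have the form $T\to Uw$ or $T\to w$;
- *$k$-bounded* if no right-hand side has more than $k$ nonterminals;
- *sequential* if its nonterminals can be listed as $T_1,T_2,\dots$, start symbol first, so that $T_j$ occurs on the right of a production for $T_i$ only when $j\ge i$. It is *properly sequential* if this holds with $j>i$;
- a *$k$-CFG* if it has at most $k$ nonterminals;
- a *parenthesis grammar* if every production has the form $T\to[\alpha]$, where the brackets are two extra terminals not occurring in $\alpha$.

A *regular pattern* is a nonempty string $\pi=w_0x_1w_1\cdots x_kw_k$, where $k\ge0$, the $x_i$ are distinct variables, and $w_i\in\Sigma^*$. Variables stand for nonempty strings, so
$$L(\pi)=w_0\Sigma^+w_1\cdots\Sigma^+w_k.$$
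A *substring pattern* is a regular pattern $xwy$ with $w\in\Sigma^+$.

The *quotient* of a language $L$ by a string $u$ is $u^{-1}L=\{v\mid uv\in L\}$. A language with $q$ quotients has a DFA with $q$ states (Myhill–Nerode [7]). Indeed, take the quotients as states, start at $L$, move from $K$ to $a^{-1}K$ on the letter $a$, and accept at $K$ if $\varepsilon\in K$.

## 3 Prediction with Membership Queries

A class $\mathcal L$ assigns a concept $\kappa(u)$, a set of strings, to each representation $u$. The grammar classes of Fig. 1 are those of Section 2, with "sq" and "psq" meaning sequential and properly sequential. The classes $\mathcal L_{\cup\rm DFA}$, $\mathcal L_{\cup\rm RP}$ and $\mathcal L_{\cup\rm subP}$ represent unions by finite lists of DFAs, regular patterns and substring patterns. In $\mathcal L_{\cup_m\rm RP}$ the list has a fixed length $m$.

The parameter $n$ bounds the length of examples, and $s$ bounds the size of representations. For $\mathcal L_{\rm DNF}$ we keep the conventions of [6]: the alphabet is $\{0,1\}$, formulas have $n\ge1$ variables, and examples are assignments of length exactly $n$.

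**Definition 1 (Angluin & Kharitonov [3]).** Let $\mathcal L_1,\mathcal L_2$ be classes with domains $U_1,U_2$. We write $\mathcal L_1\trianglelefteq_{\rm pwm}\mathcal L_2$ if there are maps $f,g,h$, which also receive $n$ and $s$, such that the following hold for every $\mathcal L_1$-representation $u$ of size at most $s$.

1. $g(u)$ is an $\mathcal L_2$-representation of size polynomial in $n$ and $s$.
2. For every example $x$ of length at most $n$, $x\in\kappa(u)$ iff $f(x)\in\kappa(g(u))$.
3. For every $y\in U_2$, $h(y)\in U_1\cup\{\top,\bot\}$, and $y\in\kappa(g(u))$ iff $h(y)=\top$ or $h(y)\in\kappa(u)$.
4. $f$ and $h$ run in time polynomial in $n$, $s$ and the input length.

Reducibility in both directions is written $\cong_{\rm pwm}$.

The next result is needed only to pass from Fig. 1 to the consequences listed in Section 1.

**Theorem 1 (Angluin & Kharitonov [3]).** *If $\mathcal L_1\trianglelefteq_{\rm pwm}\mathcal L_2$, then polynomial-time predictability with membership queries passes from $\mathcal L_2$ to $\mathcal L_1$.*

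Every reduction below encodes the concept and adds a *padding set* $J$ that does not depend on it. Let $X=\{0,1\}^n$ if $\mathcal L_1=\mathcal L_{\rm DNF}$, and $X=\Sigma^*$ otherwise.

**Lemma 1.** *Let $\varphi:X\to U_2$ be injective and let $J\subseteq U_2\setminus\varphi(X)$, both possibly depending on $n$. Suppose that $\varphi$, $\varphi^{-1}$, and membership in $\varphi(X)$ and in $J$ are computable in time polynomial in $n$ and the input length. If $\varphi(\kappa(u))\cup J$ has a polynomial-size $\mathcal L_2$-representation for every $\mathcal L_1$-representation $u$, then $\mathcal L_1\trianglelefteq_{\rm pwm}\mathcal L_2$.*

*Proof.* Let $g(u)$ be that representation and let $f=\varphi$. Let $h$ be $\varphi^{-1}$ on $\varphi(X)$, $\top$ on $J$, and $\bot$ elsewhere. Since $\varphi$ is injective and avoids $J$, we have $\varphi(x)\in\kappa(g(u))$ iff $x\in\kappa(u)$. A string outside $\varphi(X)$ lies in $\kappa(g(u))$ iff it lies in $J$. This gives conditions 2 and 3, and conditions 1 and 4 hold by assumption. ∎

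Unless stated otherwise, $\varphi$ is the identity and $J=\emptyset$.

## 4 Prediction-Preserving Reducibility with Membership Queries

By Lemma 1, each proof need only exhibit a small representation of $\varphi(\kappa(u))\cup J$.

### 4.1 Simple CFGs

**Theorem 2.** *$\mathcal L_{\rm NFA}\cong_{\rm pwm}\mathcal L_{\text{right-linear}},\mathcal L_{\text{left-linear}}$, and $\mathcal L_{\rm NFA}\trianglelefteq_{\rm pwm}\mathcal L_{\rm linear},\mathcal L_{k\text{-bounded-CFG}}$ for all $k\ge1$.*

*Proof.* An NFA with initial state $q_0$ is equivalent to each of the following grammars, whose derivations trace its accepting paths forwards and backwards respectively.

| | transition $p\xrightarrow{a}q$ | final state $q$ | other production | start symbol |
|---|---|---|---|---|
| right-linear | $p\to aq$ | $q\to\varepsilon$ | none | $q_0$ |
| left-linear | $q\to pa$ | $S\to q$ | $q_0\to\varepsilon$ | new $S$ |

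Both are linear and $1$-bounded.

Conversely, in a right-linear grammar read $T\to wU$ as an edge $T\xrightarrow{w}U$, and $T\to w$ as an edge from $T$ to a new final state. The start symbol is the initial state. In a left-linear grammar read $T\to Uw$ as $U\xrightarrow{w}T$, and $T\to w$ as an edge from a new initial state to $T$. The start symbol is the final state. Subdividing edges and removing $\varepsilon$-moves gives an equivalent NFA of polynomial size. ∎

All reductions from DNF formulas share one encoding. Let $\ell\ge2$ be the even number among $n$ and $n+1$, and let
$$\varphi(e)=e\,0^{\ell-n}.$$
Given a formula $d$, discard its contradictory terms and write the others as strings $w_1,\dots,w_m\in\{0,1,T\}^\ell$. Position $i\le n$ holds $1$, $0$ or $T$ according as the $i$-th variable occurs positively, negatively or not at all. Position $n+1$, if present, holds $0$. Put $D=\varphi(\kappa(d))$. Then

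> $(*)$ $D$ consists of the strings obtained from some $w_j$ by replacing each $T$ with a bit.

**Theorem 3.** *$\mathcal L_{\rm DNF}\trianglelefteq_{\rm pwm}\mathcal L_{\rm psqCFG},\mathcal L_{\rm sqCFG},\mathcal L_{k\text{-CFG}}$ for all $k\ge1$.*

*Proof.* By $(*)$, the properly sequential grammar $S\to w_1\mid\cdots\mid w_m$, $T\to0\mid1$ generates $D$. This gives the first two reductions.

For the third, let $J$ be the set of binary strings whose length is odd or exceeds $\ell$. We claim that the $1$-CFG
$$G:\qquad T\to0\mid1\mid TTT\mid T^{\ell+2}\mid w_1\mid\cdots\mid w_m$$
generates $D\cup J$. It generates all of $D$ by $(*)$. It generates all of $J$ by repeating $T\to TTT$ from $T$ or from $T^{\ell+2}$, and then substituting bits.

Now let $y\in L(G)\setminus J$, so $|y|$ is even and at most $\ell$. A derivation of $y$ starts at length $1$ and never shrinks, so it cannot use $T\to T^{\ell+2}$. The first three productions preserve the parity of the length, so it must use some $T\to w_j$. This step adds $\ell-1$ symbols, which is all the growth available. Hence every other step replaces a $T$ with a bit, and $y\in D$ by $(*)$. ∎

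**Theorem 4.** *$\mathcal L_{\cup\rm DFA}\trianglelefteq_{\rm pwm}\mathcal L_{\rm paren}$.*

*Proof.* Join the DFAs by $\varepsilon$-moves from a new initial state, and remove these moves to obtain a polynomial-size NFA for the union $L$. Take its right-linear grammar from Theorem 2 and bracket every right-hand side, so that the productions read $p\to[aq]$ and $q\to[\,]$. The result generates $\varphi(L)$, where now
$$\varphi(\varepsilon)=[\,],\qquad\varphi(av)=[a\,\varphi(v)]\quad(a\in\Sigma).$$
Erasing brackets inverts $\varphi$, and erasing followed by re-encoding tests membership in $\varphi(\Sigma^*)$. ∎

### 4.2 Finite unions of regular pattern languages

The language of a regular pattern and a union of substring pattern languages have the same shape: finite sets separated by copies of $\Sigma^+$. We count the quotients of any such language.

**Lemma 2.** *Let $L=W_0\Sigma^+W_1\cdots\Sigma^+W_k$, where each $W_i\subseteq\Sigma^*$ is finite. Let $Z_i$ consist of $\varepsilon$ and all prefixes, proper or not, of members of $W_i$. Then $L$ has at most $1+|Z_0|+\cdots+|Z_k|$ quotients.*

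*Proof.* For $1\le i\le k$ write $L=A_iW_iB_i$, where
$$A_i=W_0\Sigma^+\cdots W_{i-1}\Sigma^+,\qquad B_i=\Sigma^+W_{i+1}\cdots\Sigma^+W_k,\qquad B_k=\{\varepsilon\}.$$

The empty quotient and the quotients by members of $Z_0$ number at most $1+|Z_0|$. So let $u\notin Z_0$ be a prefix of a member of $L$. Then $k\ge1$ and $u$ properly extends a member of $W_0$, that is, $u\in A_1$.

Take the largest $i$ with $u\in A_i$. Write $u=pz$ with $p\in A_i$, $z\in Z_i$ and $p$ as short as possible; such a factorization exists because $\varepsilon\in Z_i$. It suffices to prove that, for all $v$,
$$uv\in L\iff zv\in\Sigma^*W_iB_i,$$
since the pair $(i,z)$ then determines $u^{-1}L$.

If $zv\in\Sigma^*W_iB_i$, then $uv\in A_i\Sigma^*W_iB_i=L$, because $A_i$ ends with $\Sigma^+$.

Conversely, let $uv=awb$ with $a\in A_i$, $w\in W_i$ and $b\in B_i$. If $aw$ were a proper prefix of $u$, then $b\ne\varepsilon$, so $i<k$ and $u\in A_iW_i\Sigma^+=A_{i+1}$, contrary to the choice of $i$. Thus $u$ is a prefix of $aw$. If $a$ were shorter than $p$, then $u=az'$ with $z'$ a prefix of $w$, contrary to the choice of $p$. Thus $p$ is a prefix of $a$. Cancelling it from $pzv=awb$ gives $zv\in\Sigma^*wb$. ∎

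**Theorem 5.** *$\mathcal L_{\cup_m\rm RP}\trianglelefteq_{\rm pwm}\mathcal L_{\rm DFA}$ for every fixed $m\ge0$, and $\mathcal L_{\cup\rm subP}\trianglelefteq_{\rm pwm}\mathcal L_{\rm DFA}$.*

*Proof.* It suffices to bound the number of quotients by a polynomial. For a regular pattern $\pi=w_0x_1\cdots x_kw_k$, Lemma 2 with $W_i=\{w_i\}$ gives at most $1+\sum_i(|w_i|+1)=|\pi|+2$ quotients. Taking a quotient commutes with union, so $L(\pi_1)\cup\cdots\cup L(\pi_m)$ has at most $\prod_j(|\pi_j|+2)\le(s+2)^m$ quotients.

The substring patterns $x_jw_jy_j$ $(1\le j\le r)$ together define $\Sigma^+\{w_1,\dots,w_r\}\Sigma^+$. Lemma 2 with $k=2$ and $W_0=W_2=\{\varepsilon\}$ gives at most $4+\sum_j|w_j|$ quotients. ∎

**Theorem 6.** *$\mathcal L_{\rm DNF}\trianglelefteq_{\rm pwm}\mathcal L_{\cup\rm RP}$.*

*Proof.* Use the encoding that precedes Theorem 3, and let $J$ be the set of binary strings longer than $\ell$. Turn $w_1,\dots,w_m,T^{\ell+1}$ into regular patterns by replacing each occurrence of $T$ with a fresh variable. The last pattern defines $J$. An instance of $w_j$ lies outside $J$ exactly when every variable receives a single bit. By $(*)$, the union is $D\cup J$. ∎

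These proofs also avoid some slips in the printed constructions of [6], none of which affects its statements. The automaton for a pattern restarts a block after every mismatch, and so rejects $baabb\in L(xaby)$. The product automaton has final set $F_1\times\cdots\times F_m$, and so accepts the intersection. The pattern matching machine does not force the two variables to be nonempty. The one-nonterminal grammar needs $n\ge2$.

## 5 Conclusion

Theorems 2–6 establish all of Fig. 1. Each reduction represents an encoded concept together with a fixed padding set. Beyond direct translations, only two arguments are needed: the parity count in Theorem 3 and the prefix comparison in Lemma 2.
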